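# Submodular Optimization with Routing Constraints under Random Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Under standard complexity assumptions, maximizing a monotone submodular function along a route of bounded cost has no constant-factor approximation, even on trees. We study the problem when the objective is independent of the geography: both are arbitrary, but the $n$ items are matched to the $n$ sites by a uniformly random bijection. For every monotone cost function, we reduce this problem to a *quota problem* that only counts sites in $O(\log n)$ classes. The reduction takes polynomial time. With high probability it loses a factor $1-1/e-\epsilon$, which is optimal, and an additive $O(\log^4 n)$ times the largest item value. The additive loss can be removed in quasi-polynomial time, or in polynomial time at the price of a constant factor. For routing costs under random assignment, we obtain in polynomial time a constant fraction of the optimum for walks with free endpoints in planar and minor-free networks, and an $\Omega(1/\log\log n)$ fraction in all networks. In quasi-polynomial time we obtain a constant fraction in all networks and $1-1/e-\epsilon$ on trees. The algorithms are randomized and never exceed the budget.

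## Introduction

A monotone submodular function can be maximized within a factor $1-1/e$ under a cardinality or knapsack constraint (Nemhauser, Wolsey, and Fisher 1978; Sviridenko 2004). Zhang and Vorobeychik (2016) sought a comparable guarantee for a general constraint $c(S)\le B$, and above all for the cost of a route through $S$. Their cost-benefit greedy algorithm competes with the optimum for a smaller budget, determined by the curvature of $c$ and its distance from submodularity. Routing costs often have curvature one. The comparison budget is then at most $B/K$, where $K$ is the size of the largest feasible set.

No algorithm can repair this in the worst case, since the loss is nearly logarithmic even on trees. The hard instances, however, align the objective very carefully with the network. Zhang and Vorobeychik's door-to-door marketing problem has two networks, one for social influence and one for travel, and their experiments on random graphs generate the two independently. This suggests a question. Is independence enough to restore the classical guarantee, for every submodular objective and every cost function?

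We answer it by a reduction. Our algorithm sorts the items into a few classes by examining the objective alone. It then asks for a feasible set of sites that meets a quota in each class, without disclosing which item of a class sits at which site. The items collected from each class are therefore a uniform sample, whose value we can predict. The main difficulty is to show that one of polynomially many lists of classes and quotas competes with an optimum that knows the entire assignment.

All of our results assume random assignment. They are:

1. a polynomial-time reduction, for every monotone cost function, to a quota problem with $O(\log n)$ classes, with the optimal factor $1-1/e-\epsilon$ and an additive loss of polylogarithmically many item values (Theorem 1);
2. two ways to remove the additive loss, one keeping the factor in quasi-polynomial time and one keeping a constant factor in polynomial time (Theorem 2);
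3. algorithms for routing costs that beat the worst-case hardness bound, including a polynomial-time constant-factor approximation for walks with free endpoints in planar networks (Theorem 3).

These results do not apply to objectives determined by location, such as the entropy of a spatial field. We do not obtain a constant factor in polynomial time for all networks. We have not optimized constants or running times, and we report no experiments.

## Related Work

With a routing cost, our problem is submodular orienteering. Chekuri and Pál (2005) obtained an $\Omega(1/\log n)$ fraction of the optimum in quasi-polynomial time. After progress by Rohwedder and Zenklusen (2026) and Rohwedder (2026), Belgi and Nutov (2026) achieved this in polynomial time, which is the best worst-case bound we know. A fraction $\Omega(1/\log^{1-\epsilon}n)$ is impossible on trees unless NP has quasi-polynomial Las Vegas algorithms (Halperin and Krauthgamer 2003; Chekuri and Pál 2005). Iyer and Bilmes (2013) treat submodular costs. Replacing a routing cost by a submodular one can lose a logarithmic factor (Böhm et al. 2023).

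Random assignment is a standard model for the matroid secretary problem, where Soto (2013) obtained a constant ratio for linear weights randomly assigned to the elements of a matroid. Rubinstein and Zhao (2022) go beyond the worst case in a different way, by randomizing the budget. We know of no earlier result for arbitrary submodular objectives randomly assigned to an arbitrary constraint.

Several of our tools are borrowed. The ranking step is a discretized continuous greedy algorithm (Calinescu et al. 2011). Lemma 1 uses repeated conditioning, as in the density-restoring arguments of Göös et al. (2016). Our routing algorithms use the rule for collecting capped prizes of Belgi and Nutov (2026), the guessing of intermediate vertices of Chekuri and Pál (2005), and color-coding (Alon, Yuster, and Zwick 1995).

## Problem Statement

Let $V$ be a set of $n\ge2$ *sites* and $U$ a set of $n$ *items*. The objective $f:2^U\to\mathbb R_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $M=\max_u f(\{u\})>0$. The cost $c:2^V\to\mathbb R_{\ge0}$ is monotone, and $S$ is *feasible* if $c(S)\le B$. For a bijection $\pi:V\to U$, let

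$$\mathrm{OPT}(\pi)=\max\{f(\pi S): c(S)\le B\}.$$

**Definition 1.** Under *random assignment*, $f$, $c$ and $B$ are fixed first. Then $\pi$ is drawn uniformly and shown to the algorithm.

Probabilities refer to $\pi$ and to the algorithm's coins. Any experiment in which $c$ is independent of $f$, and has a distribution invariant under relabeling the sites, is a mixture of instances of this model.

A site that is infeasible on its own can be deleted with its item, since the remaining assignment is conditionally uniform. We therefore assume that all singletons are feasible, so that $M\le\mathrm{OPT}(\pi)\le nM$. Theorem 1 does not use this assumption, and there $M$ may be any upper bound on the singleton values.

**Definition 2.** An instance of the *quota problem* consists of disjoint classes $C_1,\dots,C_L\subseteq V$, integer quotas $k_j\ge0$ and weights $w_j\ge0$. The goal is a feasible $S$ maximizing

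$$g(S)=\sum_{j=1}^L w_j\min\{k_j,|S\cap C_j|\}.$$

A *$\rho$-oracle* returns a feasible set with at least $\rho$ times the maximum value. It *allows prescribed sites* if it can also do so among the feasible sets containing a given feasible set.

An oracle sees only the quota instance and the constraint. It may be randomized, with a failure probability made negligible by repetition.

In a *routing cost*, the sites are vertices of a network with nonnegative integer edge lengths, and each site has a nonnegative integer visit cost $c_v$. Then $c(S)$ is the length of a shortest walk through $S$ plus $\sum_{v\in S}c_v$. The endpoints of the walk are either free, as in Zhang and Vorobeychik's definition, or prescribed, as for a tour from a depot.

## Rank-Greedy Algorithm

Fix $\epsilon,\delta\in(0,1/4)$. Put $R=\lceil1/\epsilon\rceil$ and $\Lambda=\lceil C\epsilon^{-3}\log n\log(n/\delta)\rceil$, where $C$ is a large absolute constant. Divide the ranks $1,\dots,n$ into blocks by setting

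$$t_0=0,\qquad m_j=\lceil\epsilon t_{j-1}\rceil+\Lambda,\qquad t_j=t_{j-1}+m_j,\qquad I_j=\{t_{j-1}+1,\dots,t_j\}.$$

Let $L$ be the largest index with $t_L\le n$, so $L=O(\epsilon^{-1}\log n)$. We may assume $L\ge1$, since otherwise the additive term in Theorem 1 exceeds $nM$.

A *profile* is a sequence of rates $1\ge\alpha_1\ge\dots\ge\alpha_L$. Each rate is zero, or is a power of $1/(1+\epsilon)$ that is at least $1/n$. Because the sequence is monotone, there are only $n^{O(1/\epsilon)}$ profiles. Put $\alpha(i)=\alpha_j$ for $i\in I_j$, and $\alpha(i)=0$ for $i>t_L$.

Let $F(x)=\mathbb E f(X)$, where $X$ contains each item $u$ independently with probability $x_u$. This function is multilinear. Its derivatives $\partial_uF$ lie in $[0,M]$ and are nonincreasing in $x$. Polynomially many samples give nonnegative estimates in $[\partial_uF-M/n,\ \partial_uF]$. For any one profile, all the estimates are correct with probability at least $1-\delta$.

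**Algorithm 1: Rank-Greedy.**

*Data:* $f$, $\pi$ and a $\rho$-oracle. *Result:* a feasible set of sites.

For every profile $\alpha$, do the following.

1. Set $x=0$. For each round $r=1,\dots,R$ and each rank $i=1,\dots,n$:
   - give rank $i$ to the item $u$ with the largest estimate of $\partial_uF(x)$ among those not yet ranked in this round;
   - let $a_{r,i}$ be the least of the estimates chosen at ranks $1,\dots,i$ of this round;
   - increase $x_u$ by $\alpha(i)/R$.
2. Set $k_j=\lfloor\alpha_jm_j\rfloor$ and $w_j=\frac1{Rm_j}\sum_r\sum_{i\in I_j}a_{r,i}$.
3. Each item independently picks a uniformly random round. It joins $A_j$ if its rank in that round lies in $I_j$.
4. Call the oracle with classes $C_j=\pi^{-1}(A_j)$, quotas $k_j$ and weights $w_j$.

Return the answer $S$ with the largest $f(\pi S)$.

Steps 1–3 do not look at $\pi$ or $c$. When the estimates are correct, the item that receives rank $i$ in round $r$ satisfies, at that moment,

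$$a_{r,i}\le\partial_uF(x)\le a_{r,i}+M/n.\tag{1}$$

The upper bound holds because the item was available at every earlier rank, and derivatives only decrease. Also $a_{r,i}$ is nonincreasing in $i$, so $M\ge w_1\ge\dots\ge w_L$. We write $W=\sum_j\alpha_jm_jw_j$.

## Theoretical Analysis

We condition throughout on a correct outcome of the estimates, which is independent of $\pi$. Put $\Delta=M\log^3n\,\log(n/\delta)$.

It would be natural to rank the items by their probability of belonging to the optimum, and to use these probabilities as rates. This fails because the optimum may alternate among very different kinds of solution, whose average resembles no feasible set. We first isolate one kind.

**Lemma 1.** *Let $O$ be a random subset of $U$ on a finite probability space, let $\mathcal E_0$ be an event of positive probability, and let $0<\gamma<1$. There is an event $\mathcal E\subseteq\mathcal E_0$ with*

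$$\ln\big(\Pr[\mathcal E_0]/\Pr[\mathcal E]\big)=O(\gamma^{-1}L\log^2n)$$

*and the following property. Sort the items by decreasing $y_u=\Pr[u\in O\mid\mathcal E]$. Let $D(t)$ be the sum of the first $t$ values, let $P_j$ consist of the first $t_j$ items, and put $Z_j=|O\cap P_j|$. Then, for every $j$,*

$$\mathbb E[(Z_j-D(t_j))^+\mid\mathcal E]=\mathbb E[(D(t_j)-Z_j)^+\mid\mathcal E]\le\gamma D(t_j)+1 .$$

*Proof.* For a nonempty event $\mathcal E$, define

$$h_j(\mathcal E)=\max_{|P|=t_j}\ \min_{\omega\in\mathcal E}|O(\omega)\cap P|.$$

These integers cannot decrease when $\mathcal E$ shrinks. Start with $\mathcal E=\mathcal E_0$. Suppose that some $j$ and some $P$ of size $t_j$ satisfy

$$\Pr\big[\,|O\cap P|>(1+\gamma)h_j(\mathcal E)\ \big|\ \mathcal E\,\big]\ge1/n.$$

Then restrict $\mathcal E$ to this subevent, and repeat. Each restriction raises some $h_j$ to an integer greater than $(1+\gamma)h_j$. There are thus $O(\gamma^{-1}L\log n)$ restrictions, each losing at most a factor $n$ in probability.

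When the process stops, $\mathbb E[(Z_j-h_j)^+\mid\mathcal E]\le\gamma h_j+1$, since $Z_j\le n$. A set attaining the maximum in $h_j$ has total $y$-value at least $h_j$, so $h_j\le D(t_j)$. This proves the inequality. The equality holds because $\mathbb E[Z_j\mid\mathcal E]=D(t_j)$. ∎

Let $\tau$ be the largest number with $\Pr[\mathrm{OPT}(\pi)\ge\tau]\ge\delta$. Then $\mathrm{OPT}(\pi)\le\tau$ with probability at least $1-\delta$. Fix an optimal set $S^*(\pi)$ for each $\pi$. Apply Lemma 1 with

$$O=\pi S^*(\pi),\qquad\mathcal E_0=\{\mathrm{OPT}(\pi)\ge\tau\},\qquad\gamma=\epsilon/L.$$

Let $G_j=P_j\setminus P_{j-1}$, with $P_0=\emptyset$. Define the *reference profile* by letting $\alpha_j$ be the largest permitted rate that does not exceed the average of $y$ on $G_j$. This profile does not depend on $\pi$. It satisfies

$$\alpha_jm_j\le D(t_j)-D(t_{j-1}),\qquad D(t_j)\le(1+\epsilon)\sum_{l\le j}\alpha_lm_l+2.\tag{2}$$

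**Lemma 2.** *For the reference profile, $W\ge(1-1/e-O(\epsilon))\tau-O(\Lambda M)$.*

*Proof.* Given $t\le n$, take the largest $j\ge0$ with $t_j\le t$. Then $t-t_j\le\epsilon t_j+\Lambda+1$. The values $y_u$ are sorted and at most one, so $D(t)\le(1+\epsilon)D(t_j)+\Lambda+1$. By (2),

$$D(t)\le(1+\epsilon)^2\sum_{i\le t}\alpha(i)+\Lambda+4.\tag{3}$$

Let $x^r$ be the vector after round $r$, and put

$$W_r=\frac1R\sum_{r'\le r}\sum_i\alpha(i)a_{r',i}.$$

Thus $W_0=0$ and $W_R=W$. Multilinearity and (1) give $F(x^r)\le W_r+M$. Submodularity gives

$$\tau\le\mathbb E[f(O)\mid\mathcal E]\le F(x^r)+\sum_uy_u\,\partial_uF(x^r).$$

The item of rank $i$ in round $r$ has $\partial_uF(x^r)\le a_{r,i}+M/n$. Put $a_{r,n+1}=0$. Summing by parts and using (3),

$$\sum_uy_u\,\partial_uF(x^r)\le M+\sum_i(a_{r,i}-a_{r,i+1})D(i)\le R'(W_r-W_{r-1})+(\Lambda+5)M,$$

where $R'=(1+\epsilon)^2R$. With $\tau'=\tau-(\Lambda+6)M$, we obtain

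$$\tau'-W_r\le\frac{R'}{1+R'}(\tau'-W_{r-1}).$$

Hence $W\ge(1-(1+1/R')^{-R})\tau'$, which proves the claim. ∎

Next we show that the quotas can almost be met. They can almost be met on the rare event $\mathcal E$. Concentration extends this to typical assignments, and symmetry transfers it to the algorithm's classes.

**Lemma 3.** *For the reference profile, with probability at least $1-2\delta$, the quota instance in Step 4 has optimum at least $(1-11\epsilon)W-O_\epsilon(\Delta)$.*

*Proof.* We have $|O\cap G_j|=Z_j-Z_{j-1}$. By Lemma 1 and (2),

$$\mathbb E[(k_j-|O\cap G_j|)^+\mid\mathcal E]\le2\gamma D(t_j)+2.$$

The weights are nonincreasing, so (2) also gives $w_jD(t_j)\le2W+2M$. Moreover $\sum_jw_jk_j\ge W-LM$. Therefore

$$\mathbb E\Big[\sum_jw_j\min\{k_j,|O\cap G_j|\}\ \Big|\ \mathcal E\Big]\ge(1-4\epsilon)W-O(LM).$$

Replace each $G_j$ by a uniformly random subset $G_j'$ of size $\lceil(1-\epsilon)m_j\rceil$. At least a $1-\epsilon$ fraction of this expectation remains, so we can fix subsets for which that is true.

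Let $Q(\pi)$ be the quota optimum for the classes $\pi^{-1}(G_j')$. Since $Q\le W$, Markov's inequality applied to $W-Q$ gives

$$\Pr[Q\ge q]\ge\Pr[\mathcal E]/2\qquad\text{for some }q=(1-10\epsilon)W-O(LM).$$

Suppose $Q(\pi)\ge q$. Choose a feasible set attaining $Q(\pi)$ that lies within the classes and has at most $k_j$ sites in class $j$. Give those sites weights $b_v=w_j$, and give all other sites weight zero. Then $\|b\|_2^2\le MW$. Any assignment $\pi'$ with $Q(\pi')\le q-h$ must differ from $\pi$ on sites of total weight at least $h$. Talagrand's inequality (Fact 1 in the appendix) yields

$$\Pr[Q\ge q]\,\Pr[Q\le q-h]\le e^{-h^2/(16MW)}.$$

Put $\ell=\ln(2/(\delta\Pr[\mathcal E]))=O_\epsilon(\log^4n+\log(1/\delta))$, and take

$$h=4\sqrt{MW\ell}\le\epsilon W+4M\ell/\epsilon.$$

Then $Q\ge(1-11\epsilon)W-O_\epsilon(\Delta)$ with probability at least $1-\delta$.

Finally, for fixed disjoint sets of items, the distribution of the quota optimum depends only on their sizes, and is stochastically increasing in those sizes. The sets $A_j$ are independent of $\pi$. Each $|A_j|$ is a sum of independent indicators with mean $m_j\ge\Lambda$. By Chernoff's bound, $|A_j|\ge|G_j'|$ for all $j$ with probability at least $1-\delta$. ∎

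**Lemma 4.** *For any fixed profile, with probability at least $1-\delta$, the oracle's answer satisfies*

$$f(\pi S)\ge(1-2\epsilon)g(S)-(L+1)\Lambda M.$$

*Proof.* Select $N_j=\min\{k_j,|S\cap C_j|\}$ sites of $S\cap C_j$, using a fixed order on $V$. Condition on Step 3, the sets $C_j$ and the oracle's coins. These determine the selected sites. The bijections $C_j\to A_j$ remain independent and uniform. Hence the selected items form independent uniform $N_j$-subsets of the sets $A_j$.

Give every item an independent uniform key in $[0,1]$. For a vector $N$, let $X(N)$ contain the $N_j$ items with the smallest keys in each $A_j$, or all of $A_j$ if it has fewer. The selected items have the same conditional distribution as $X(N)$. It is therefore enough to prove that, with probability at least $1-\delta$,

$$f(X(N))\ge(1-2\epsilon)\sum_jw_jN_j-(L+1)\Lambda M\tag{4}$$

holds simultaneously for all integer vectors with $0\le N_j\le k_j$.

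Fix $N$. Put $p_j=(1-\epsilon)N_j/m_j$ if $N_j\ge\Lambda$, and $p_j=0$ otherwise. Let $Y$ contain the items of each $A_j$ whose key is below $p_j$. When $p_j>0$, the count $|Y\cap A_j|$ is a sum of independent indicators with mean $(1-\epsilon)N_j$. Thus $Y\subseteq X(N)$ except with probability $Le^{-\epsilon^2\Lambda/2}$.

Over the randomness of Step 3 and the keys, items belong to $Y$ independently. Their probabilities form the vector $x'$ obtained by replaying Step 1 with the same rankings and with rates $p_j\le\alpha_j$. Smaller increments can only increase the derivatives, so (1) gives

$$F(x')\ge\sum_jp_jm_jw_j\ge(1-\epsilon)\sum_jw_jN_j-L\Lambda M.$$

By Fact 2, $f(Y)\ge(1-\epsilon)F(x')-\Lambda M$ except with probability $e^{-2\epsilon\Lambda}$. This proves (4) for the given $N$. Our choice of $\Lambda$ permits a union bound over the at most $(n+1)^L$ vectors. ∎

**Theorem 1.** *Under random assignment, for every monotone submodular $f$ and monotone $c$, Rank-Greedy can be run in time $n^{O(1/\epsilon)}\log(1/\delta)$, with $n^{O(1/\epsilon)}$ calls to a $\rho$-oracle on $O(\epsilon^{-1}\log n)$ classes. With probability at least $1-\delta$, it returns a feasible $S$ such that*

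$$f(\pi S)\ge\rho\,(1-1/e-\epsilon)\,\mathrm{OPT}(\pi)-O_\epsilon\big(M\log^3n\,\log(n/\delta)\big).$$

*Proof.* Combine Lemmas 2–4 for the reference profile with the event $\mathrm{OPT}(\pi)\le\tau$. The algorithm returns a set at least as good as that profile's answer. Rescale $\epsilon$ and $\delta$ by constants. ∎

The factor $1-1/e$ cannot be improved, even with an exact oracle and quasi-polynomially many value queries. A cardinality constraint is unaffected by $\pi$, so the lower bound for that constraint applies (Nemhauser and Wolsey 1978; Vondrák 2013).

The theorem also tolerates some dependence. If the distribution of $\pi$ has density at most $2^h$ relative to the uniform one, replace $\delta$ by $2^{-h}\delta$.

To remove the additive term, we treat the most valuable items separately. Let $\mathrm{OPT}_H(\pi)$ be the optimum over feasible sets of at most $H$ sites.

**Lemma 5.** *Fix $\rho,\delta>0$ and let $H=\log^{O(1)}n$. Under random assignment, a polynomial-time algorithm using a $\rho$-oracle on $O(\log H)$ classes finds, with probability at least $1-\delta$, a feasible set of value $\Omega_{\rho,\delta}(\mathrm{OPT}_H(\pi))$.*

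This lemma needs a different construction, which is given in the appendix.

**Theorem 2.** *Under random assignment, for every monotone submodular $f$ and monotone $c$, the following hold.*

*(a) Given a $\rho$-oracle that allows prescribed sites, a feasible set of value at least $(\rho(1-1/e)-\epsilon)\mathrm{OPT}(\pi)$ can be found with probability at least $1-1/n$ in time $\exp(\log^{O(1/\epsilon)}n)$, for fixed $\epsilon$. Each call has $O_\epsilon(\log n)$ classes and polylogarithmically many prescribed sites.*

*(b) For fixed $\rho,\delta>0$, given a $\rho$-oracle on $O(\log n)$ classes, a feasible set of value $\Omega_{\rho,\delta}(\mathrm{OPT}(\pi))$ can be found with probability at least $1-\delta$ in polynomial time.*

*Proof.* Write $T=\mathrm{OPT}(\pi)$. Order the items of an optimum greedily, with successive marginals $v_1\ge v_2\ge\cdots$. They sum to $T$, so $v_i\le T/i$. For a function $h$, let $h^\mu$ denote its truncation at $\mu$ (Fact 3). Its singleton values are at most $\mu$.

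(a) Put $H=\lceil C_\epsilon\log^4n\rceil$ for a large constant $C_\epsilon$. Enumerate all

$$s=H^i\ \ (0\le i<\lceil1/\epsilon\rceil),\qquad Y\subseteq U\text{ with }|Y|\le s,\qquad\mu=2^lM/(Hs)\ \ (0\le l\le\lceil\log_2n\rceil).$$

If $\pi^{-1}(Y)$ is feasible, prescribe those sites. Run Rank-Greedy on the remaining sites with objective $f(\cdot\mid Y)^\mu$. Conditional on the positions of $Y$, the remaining assignment is uniform. Give each run failure probability $(n+1)^{-s}/(C_\epsilon n^2)$. Then all runs satisfy Theorem 1 with probability at least $1-1/n$, with additive losses $O_\epsilon(\mu s\log^4n)$.

For one of the values of $s$, we have $\sum_{s<i\le Hs}v_i\le\epsilon T$. Let $Y$ consist of the first $s$ items of the optimum, or all of them if there are fewer. Take $\mu\in[T/(Hs),\,2T/(Hs)]$. By Fact 3, this run has optimum at least

$$\sum_{i>Hs}v_i\ge T-f(Y)-\epsilon T.$$

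Its additive loss is at most $\epsilon T$. Adding back $f(Y)$ gives value at least $(\rho(1-1/e)-3\epsilon)T$. Rescale $\epsilon$.

(b) Put $H=\lceil C'\rho^{-1}\log^4n\rceil$ for a large constant $C'$. If $v_1+\dots+v_H\ge T/2$, Lemma 5 applies. For the other case, run Rank-Greedy on $f^\mu$ with $\epsilon=1/10$, for every $\mu=2^lM/H$ with $0\le l\le\lceil\log_2n\rceil$. Give each run inverse-polynomial failure probability. For $\mu\in[T/H,\,2T/H]$, Fact 3 shows that the optimum of $f^\mu$ is at least $T/2$. That run returns value at least

$$\rho T/4-O(\mu\log^4n)\ge\rho T/8.$$

Return the best set found by either method. ∎

## Application to Routing Networks

**Theorem 3.** *Under random assignment, for every monotone submodular $f$ and routing cost $c$, one can find a feasible set with the following fraction of $\mathrm{OPT}(\pi)$.*

| | Network | Endpoints | Time | Fraction |
|---|---|---|---|---|
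| (i) | any, directed or undirected | free or prescribed | polynomial | $\Omega(1/\log\log n)$ |
| (ii) | any, directed or undirected | free or prescribed | quasi-polynomial | $\Omega(1)$ |
| (iii) | undirected, $K_h$-minor-free | free | polynomial | $\Omega_{h,\delta}(1)$ |
| (iv) | undirected tree | free or prescribed | quasi-polynomial | $1-1/e-\epsilon$ |

*Here $h$, $\delta$ and $\epsilon$ are fixed. Part (iii) holds with probability at least $1-\delta$, and the other parts with probability $1-O(1/n)$.*

We absorb visit costs by moving each site $v$ to a new leaf at distance $c_v/2$ in both directions, and we rescale lengths to integers. This preserves trees and $K_h$-minor-freeness for $h\ge3$. In parts (i), (ii) and (iv), free endpoints are handled by trying all pairs of original vertices.

### Case 1: Arbitrary Networks

Belgi and Nutov (2026, Theorem 3) give two polynomial-time algorithms for walks with prescribed endpoints and a strict budget, in directed or undirected graphs. The first obtains $\Omega(1/\log H)$ times the best submodular value of $H$ vertices on a feasible walk. The second obtains an $\Omega(1/\log L)$ fraction of the optimum for a sum of $L$ capped additive functions.

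*Proof of (i).* The second algorithm is a $\rho$-oracle with $\rho=\Omega(1/\log\log n)$. Follow the proof of Theorem 2(b), using the first algorithm in place of Lemma 5. Since $H$ is polylogarithmic, both cases give $\Omega(1/\log\log n)$. ∎

For (ii) and (iii) we use *additive orienteering*. Given endpoints, a length bound and nonnegative vertex prizes, a deterministic polynomial-time algorithm finds a walk with at least $1/\sigma$ of the maximum prize, for an absolute constant $\sigma\ge1$. This is due to Chekuri, Korula, and Pál (2012) for undirected graphs, with standard scaling of prizes, and to Zhao and Xiao (2026) for directed graphs.

Consider a quota instance with optimum $g^*>0$. By trying the numbers $2^iw_j$ for $0\le i\le\log_2n$, we may assume that we know $T$ with $T\le g^*\le2T$. Choose an integer $s\ge L$ and put $\eta=T/(8\sigma s)$.

Each site of $C_j$ has prize $w_j$, and class $j$ has *cap* $w_jk_j$. Discard classes with cap below $\eta$, which loses at most $s\eta$. A class is *closed* once the prize collected from it reaches its cap. Uncollected prize in the other classes is *available*. A *piece* is a walk from which we collect exactly $\eta$ of the available prize, taking fractions of prizes if necessary.

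A class yields at most its cap plus $\eta$, and hence at most twice its cap. Thus the sites of any $s$ successive pieces have

$$g\ge s\eta/2=T/(16\sigma).\tag{5}$$

Before $s$ pieces have been taken, the collected prize and the total cap of the closed classes are each below $s\eta$. So if $a$ is the prize still available on an optimal walk,

$$g^*\le a+3s\eta.\tag{6}$$

*Proof of (ii).* By Theorem 2(a), it suffices to construct a constant-factor oracle that allows prescribed sites. Take $s\ge L$ larger than the number of prescribed sites. Call these sites and the final endpoint *stops*.

Follow an optimal walk. From the current position, consider the shortest prefix with available prize at least $\sigma\eta$.

- If there is such a prefix ending no later than the next stop, replace it by a piece with the same endpoints. Additive orienteering succeeds at every length bound that is at least the length of the prefix. Binary search therefore finds a piece no longer than the prefix.
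- Otherwise, take a shortest path to the next stop.

Continue from the vertex reached. After $s$ pieces, finish through the remaining stops by shortest paths. The resulting walk is feasible.

Suppose the process ends with fewer than $s$ pieces. The optimal walk has then been covered by at most $2s$ parts: replaced prefixes without their last vertex, and stretches ending at stops. Each has available prize below $\sigma\eta$. By (6), $g^*\le2s\sigma\eta+3s\eta<T$, a contradiction. So (5) applies.

The construction is determined by at most $2s$ intermediate vertices and the type of each step. These can be enumerated in quasi-polynomial time. ∎

### Case 2: Planar and Minor-Free Networks

For $r>0$, one can efficiently sample a partition of a $K_h$-minor-free graph into *cells* with two properties (Klein, Plotkin, and Rao 1993; Fakcharoenphol and Talwar 2003). Vertices in one cell are at distance at most $r$ in the graph. An edge of length $l$ joins different cells with probability at most $\beta l/r$, where $1\le\beta=O(h^2)$.

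*Proof of (iii).* By Theorem 2(b), it suffices to give a constant-factor oracle running in time $2^{O(\beta L)}$ times a polynomial. The case $B=0$ is immediate. Otherwise sample cells with $r=B/L$, choose a center in each, and put $s=\lceil4\beta L\rceil$.

With probability at least $1/2$, an optimal walk changes cells at most $2\beta L$ times. Cutting it at those edges and at no more than $L$ further edges leaves at most $s$ stretches. Each lies in one cell and has length at most $r$. Color the cells independently and uniformly with $s$ colors. With probability at least $e^{-s}$, the cells met by the walk have distinct colors. Assume that both events occur. Repeating $2^{O(s)}\operatorname{poly}(n)$ times makes failure negligible.

We run a dynamic program whose state records:

- the set of colors used;
- the last cell;
- the set of closed classes;
- the number of pieces, which is at most $s$.

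For each state it stores one partial solution, minimizing the sum of the distances between successive centers. A transition enters a cell with an unused color. It repeatedly calls additive orienteering for a closed walk of length at most $3r$ from that center, using only the available prizes in the cell. It takes a piece from each answer, until an answer has prize below $\eta$ or the total reaches $s$ pieces. States are processed in order of the number of colors used.

Follow the transitions through the cells of the optimal walk, in order of first visit. Each time, continue from the solution stored in the state just reached. The stored distance is at most $B+2sr$. Along this sequence of states, the set of closed classes only grows.

Suppose the number of pieces never reaches $s$. At the end of each transition, every stretch in that cell has available prize below $\sigma\eta$, since it can be joined to the center by a closed walk of length at most $3r$. The transitions collect less than $s\eta$ in total. The classes closed in the last state have total cap below $s\eta$. Accounting for the discarded classes as in (6), we obtain $g^*\le s\sigma\eta+3s\eta<T$, a contradiction.

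Thus some state stores $s$ pieces joined by a walk of length at most $B+5sr=O(\beta B)$. No stored solution enters a cell twice, so no prize is collected twice, and (5) applies.

List the visited sites in order, and split the list greedily into maximal segments whose travel and visit costs total at most $B$. Every singleton is feasible, so there are $O(\beta)$ segments. By subadditivity, one of them has quota value $\Omega(g^*/\beta)$. ∎

### Case 3: Trees

*Proof of (iv).* A shortest walk with given endpoints through a set of sites in a tree uses the path between the endpoints once, and every other edge of the spanned subtree twice. A bottom-up dynamic program therefore finds the minimum cost for every vector of class counts, in time $n^{O(L)}$ times a polynomial. Prescribed sites form one additional class, whose count must be full. This is an exact oracle, and Theorem 2(a) applies. ∎

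The factor in (iv) is optimal, because zero edge lengths and unit visit costs give a cardinality constraint.

## Conclusion

When items are assigned to sites uniformly at random, submodular maximization under any monotone cost constraint reduces to counting sites in logarithmically many classes. The reduction loses only the factor $1-1/e$ that is already necessary for a cardinality constraint, apart from an additive term that can be removed in quasi-polynomial time. For routing, this gives guarantees that are unattainable in the worst case under standard complexity assumptions.

Two questions remain. A constant-factor algorithm for the quota problem on arbitrary networks, running in time $2^{O(L)}$ times a polynomial, would extend Theorem 3(iii) to all networks. It is also open how the attainable ratio changes when items are randomized only within neighborhoods.

## Appendix

### Building Blocks

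**Fact 1** (Talagrand 1995, Theorem 5.1). For a nonempty set $\mathcal A$ of bijections, define

$$d(\pi,\mathcal A)=\sup_{b\ge0,\ \|b\|_2=1}\ \min_{\pi'\in\mathcal A}\sum_{v:\,\pi(v)\ne\pi'(v)}b_v .$$

For uniform $\pi$, we have $\Pr[\mathcal A]\,\Pr[d(\pi,\mathcal A)\ge t]\le e^{-t^2/16}$.

**Fact 2** (Vondrák 2010). Let $f$ be monotone submodular with marginals at most $M$, and let $Y$ contain items independently. Then

$$\Pr[f(Y)\le\mathbb Ef(Y)-t]\le e^{-t^2/(2M\,\mathbb Ef(Y))}.$$

**Fact 3** (see Fujishige 2005). Let $h$ be monotone submodular with $h(\emptyset)=0$, and let $\theta_u\ge0$. Write $\theta(X)=\sum_{u\in X}\theta_u$. The *truncation*

$$h^\theta(X)=\min_{X'\subseteq X}\big\{h(X')+\theta(X\setminus X')\big\}$$

is monotone submodular and at most $h$. The marginal of $u$ is at most $\theta_u$. The truncation can be evaluated in polynomial time by submodular minimization. We write $h^\mu$ when all weights equal $\mu$.

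If a sequence $u_1,u_2,\dots$ has successive $h$-marginals $v_1,v_2,\dots$, then every subset $X$ of it satisfies

$$h^\theta(X)\ge\sum_{u_i\in X}\min\{v_i,\theta_{u_i}\}.$$

This follows because submodularity gives $h(X')\ge\sum_{u_i\in X'}v_i$ for every $X'\subseteq X$.

### Proof of Lemma 5

Try every $T=2^{j_0}M$ with $0\le j_0\le\log_2H$. One guess satisfies $T\le\mathrm{OPT}_H(\pi)<2T$. Let $J$ be a sufficiently large constant depending on $\rho$ and $\delta$. If the correct guess has $j_0\le J$, the best singleton suffices. We run the following construction for each $j_0>J$.

Put $\theta_j=2^{-j}T$ for $j_0\le j\le j_1=\lceil\log_2(4H)\rceil$. A *labeled item* is a pair $(u,j)$, with weight $\theta_j$. Extend $f$ to labeled items by ignoring the labels, and let $\hat f$ be its truncation at these weights. Items handled at stage $j$ below carry label $j$.

**Construction.** We build a tree of choices without looking at $\pi$. Each node has a pool of items, initially $U$, and the distribution of a random set $Z$ of labeled items, initially empty. At stage $j$, branch over

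$$k_j\in\{0,\dots,2^j\},\qquad\beta_j\in\{1,1/2,\dots,2^{-j}\}.$$

If $k_j=0$, the class $A_j$ is empty and nothing changes. Otherwise proceed as follows.

1. Form disjoint batches of $k_j$ pool items, one item at a time. An item is accepted if its expected $\hat f$-marginal, given $Z$ and the current batch, passes a sampling test. The test accepts values at least $\theta_j/2$ and rejects values at most $\theta_j/4$. Stop when no unbatched pool item is accepted. Let $Q_j$ be the union of the complete batches. This step is shared by all choices of $\beta_j$.
2. Keep each complete batch independently with probability $\beta_j$. Let $A_j$ be the union of the kept batches, and remove it from the pool.
3. Add to $Z$ the final incomplete batch. If $A_j$ is nonempty, also add an independent uniform $k_j$-subset of $A_j$.

We take enough samples that all tests are correct except with negligible probability. There are $2^{O(j^2)}$ nodes after stage $j$, so the tree has polynomial size.

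At each leaf, call the oracle with classes $\pi^{-1}(A_j)$, quotas $k_j$ and weights $\theta_j$. The *winner* below a node is the leaf whose answer has the largest quota value, with ties broken in a fixed order. The tree's output is the answer of the winner below the root.

**Some leaf has a large quota optimum.** Fix $\pi$ and the correct guess. Let $O$ be the items of a set attaining $\mathrm{OPT}_H(\pi)$, and order them arbitrarily. An item has *role* $j$ if its marginal in this order lies in $[\theta_j,2\theta_j)$. Let $O_j$ be the set of items with role $j$, and give them weight $\theta_j$. Items without a role have total marginal at most $T/4$. Thus

$$\Theta=\sum_j\theta_j|O_j|\in[3T/8,\ 2T].$$

Descend the tree with $k_j=\lfloor|O_j|/64\rfloor$. Let $q_j$ count the items of $Q_j$ with role at least $j$. Choose the smallest permitted $\beta_j$ with $\beta_jq_j\ge k_j$, or $\beta_j=1$ if there is none. An item of $O_j$ can miss $Q_j$ for three reasons.

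*First, $k_j=0$.* The total weight of these items is at most $64\sum_j\theta_j\le128M$.

*Second, the item entered an earlier class.* At any stage $j$, either $\beta_jq_j\le2k_j$ or $\beta_j=2^{-j}$. So the expected weight of later-role items entering $A_j$ is at most $\theta_jk_j+2^{-j}\Theta$. The total is at most $\Theta/64+2^{1-j_0}\Theta$.

*Third, the item was left unbatched or in the incomplete batch.* Let $X$ be the set of these items, labeled by their roles. Given the final $Z$, each has expected marginal at most half its weight. By Fact 3 and submodularity,

$$\theta(X)=\hat f(X)\le\mathbb E\hat f(Z)+\theta(X)/2 .$$

Since $\hat f(Z)\le2\sum_j\theta_jk_j\le\Theta/32$, we get $\theta(X)\le\Theta/16$.

For large $J$, it follows that $\mathbb E\sum_j\theta_j|O_j\cap Q_j|\ge0.9\,\Theta$.

Each batch contributes at most $k_j$ to $|O\cap A_j|$, and batches are kept independently. For $z_i\in[0,1]$ we have $\min\{1,\sum z_i\}\ge1-\prod(1-z_i)$. Conditional on the history through Step 1, this gives

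$$\mathbb E\min\{k_j,|O\cap A_j|\}\ge(1-1/e)\min\{k_j,q_j\}\ge(1-1/e)\big(|O_j\cap Q_j|/64-1\big).$$

For large $J$, the quota value of $O$ at our leaf therefore has expectation at least $\Theta/128$. It never exceeds $\Theta/64$, so it is at least $\Theta/256$ with probability at least $1/3$. In that event, the winner has quota value at least $\rho T/700$.

**Uniform samples have large value.** Fix a leaf and sizes $N_j\le\min\{k_j,|A_j|\}$. Let $X_j'$ be independent uniform $N_j$-subsets of $A_j$. Put $h_j(X)=\mathbb E\hat f(X\mid Z)$, with $Z$ as it was before stage $j$.

Every batch in $A_j$ has $h_j$-value at least $k_j\theta_j/4$. Averaging over the batches, a uniform item of $A_j$ has expected marginal at least $\theta_j/4-h_j(X)/k_j$ given any $X$. Hence $k_j$ independent draws have expected value at least

$$(1-1/e)k_j\theta_j/4\ge k_j\theta_j/7.$$

Drawing without replacement does no worse. By submodularity, $\mathbb Eh_j(X_j')\ge N_j\theta_j/7$. The earlier sets $X_i'$ can be coupled to lie inside $Z$. Summing over the stages,

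$$\mathbb E\hat f\Big(\bigcup_jX_j'\Big)\ge\frac17\sum_j\theta_jN_j.\tag{7}$$

**Choosing the winner introduces little bias.** Condition on the tree and the oracle's coins. For each leaf, select $N_j=\min\{k_j,|S\cap\pi^{-1}(A_j)|\}$ sites from class $j$ of its answer $S$, in a fixed order. Let $X_j$ be their items. Define

$$\Phi_j=\mathbb E_{X'}\,\hat f\big(X_{j_0}\cup\dots\cup X_j\cup X'_{j+1}\cup\dots\cup X'_{j_1}\big),\qquad j_0-1\le j\le j_1,$$

where the $X_i'$ are fresh uniform subsets of the same sizes. Then $\Phi_{j_0-1}$ is the left side of (7), and $\Phi_{j_1}\le f(\pi S)$.

Fix a node after stage $j$. Reveal all of $\pi$ except the bijection $\pi^{-1}(A_j)\to A_j$. At every leaf below this node, all other classes are disjoint from $A_j$. The revealed information therefore determines the winner below the node, its selected sites, and its value $\Phi_{j-1}$.

For this winner, $X_j$ is still a uniform $N_j$-subset of $A_j$, and $\Phi_j$ has conditional mean $\Phi_{j-1}$. Exchanging one item of $X_j$ changes $\Phi_j$ by at most $\theta_j$. Since $N_j\le2^j$, Azuma's inequality gives

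$$\Pr\big[\Phi_j<\Phi_{j-1}-\sqrt2\,T\,2^{-j/4}\big]\le e^{-2^{j/2}}.$$

Take a union bound over all nodes and all guesses $j_0>J$. The total failure probability is at most $\sum_{j>J}2^{O(j^2)}e^{-2^{j/2}}$, which tends to zero as $J$ grows.

The winner below the root is also the winner below each of its ancestors. Summing the deviations along its path and applying (7), its answer satisfies

$$f(\pi S)\ge g(S)/7-O(T2^{-J/4}).$$

Finally, build $O(\log(1/\delta))$ independent trees for each guess, and return the best output. For sufficiently large $J$, with probability at least $1-\delta$, some tree for the correct guess has a winner of quota value at least $\rho T/700$, and all the deviation bounds hold. The returned value is then at least $\rho T/10^4$. ∎
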